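# Reparameterization Saves Exactly One Dimension: Minimax Regret for Performative Prediction with Lipschitz Distribution Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Tang, Ho and Liu (2024) observed that a performative risk that is non-convex in the model can be convex in the parameter of the induced distribution. To exploit this, they assume that inducing a target distribution is itself a convex problem. We determine what reparameterization achieves without that assumption. We require only that the unknown distribution map be Lipschitz with convex fibers, as every Lipschitz injection is. For a $d$-dimensional distribution parameter and a convex Lipschitz reparameterized risk, the minimax regret after $N$ samples is $\widetilde\Theta(N^{d/(d+1)})$, which is the rate of Lipschitz bandits in dimension $d-1$. The exponent does not depend on the dimension of the model. For smooth risks the rate is $\widetilde\Theta(\sqrt N+N^{(d-1)/(d+1)})$, so square-root regret is attainable exactly when $d\le3$. The saved dimension is lost if the learner sees only its losses. Our algorithm finds models by computing topological degrees from samples. Our lower bound hides the optimum at the end of a random path inside a Lipschitz homeomorphism.

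## 1 Introduction

In *performative prediction* (Perdomo et al., 2020), a population reacts to the model applied to it. A credit score changes who applies for a loan, and a price list changes what customers buy. A model $\theta$ induces a distribution $\mathcal D(\theta)$, and the learner wants to minimize the performative risk
$$\mathsf{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}[\ell(z;\theta)].$$
The map $\mathcal D$ can be explored only by deploying models on people. We therefore charge the learner for every sample and study the regret
$$\mathcal R_N=\mathbb E\sum_{\tau=1}^N\ell(z_\tau;\theta_\tau)-N\cdot\mathsf{PR}^*,\qquad \mathsf{PR}^*=\min_\theta\mathsf{PR}(\theta).$$

The standard regularity condition in this area is *sensitivity*: nearby models induce nearby distributions. Sensitivity alone leads to the Lipschitz bandit rate $N^{(d_\Theta+1)/(d_\Theta+2)}$ in the worst case, where $d_\Theta$ is the dimension of the model (Kleinberg et al., 2008; Jagadeesan et al., 2022).

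Chen et al. (2024) proposed a way around this rate. Suppose that $\mathcal D(\theta)$ has parameter $\varphi(\theta)$ and that $\mathsf{PR}=\mathsf{PR}^\dagger\circ\varphi$ with $\mathsf{PR}^\dagger$ convex. An outer algorithm can then optimize over targets $\phi$, while an inner algorithm, $\mathsf{LearnModel}$, searches for a model that induces each target. For the inner search they assume that $\theta\mapsto\mathsf{KL}(\phi\,\|\,\varphi(\theta))$ is convex for every target.

This second convexity assumption concerns the unknown response of the population. It already fails for a Gaussian whose mean saturates as a function of $\theta$. Other analyses of hidden convexity assume a Lipschitz inverse, which also rules out saturation and dead zones. This leaves the central question about the framework open: *how much does convexity in the distribution parameter help when the response is only known to be sensitive?*

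### 1.1 Our Contributions

We answer this question up to logarithmic factors, in every dimension.

**Learning a Model by Topological Degree.** Whether a $d$-dimensional cube of models induces a target can be certified from samples on its $(d-1)$-dimensional boundary. This gives a version of $\mathsf{LearnModel}$ that needs no convex objective, Jacobian or bound on the inverse. It handles many-to-one maps and an unknown set of inducible parameters.

**A Matching Lower Bound.** No algorithm has a better exponent, even when the distribution map is a homeomorphism onto a known cube. The dimension-independent exponent of Chen et al. therefore depends on their assumption about $\mathsf{KL}$. It cannot be obtained from a convex reparameterization and sensitivity.

**The Value of Observing the Response.** From losses alone, the same class of problems is as hard as a general Lipschitz bandit in dimension $d$.

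**Theorem 1 (Informal).** *For Lipschitz distribution maps with convex fibers and a $d$-dimensional distribution parameter, the minimax regret is $\widetilde\Theta(N^\gamma)$, with $\gamma$ as follows.*

| Reparameterized risk | Feedback | $\gamma$ |
|---|---|---|
| Convex and Lipschitz, with $d_\Theta=d$ | Losses only | $\frac{d+1}{d+2}$ |
| Convex and Lipschitz | Samples and losses | $\frac d{d+1}$ |
| Convex and smooth, with an inducible unconstrained minimizer | Samples and losses | $\max\{\frac12,\frac{d-1}{d+1}\}$ |

The upper bound in the first row is the known Lipschitz bandit bound. We prove the other five bounds.

### 1.2 Related Work

**Performative Prediction.** Miller et al. (2021) give conditions for convexity in the model. Jagadeesan et al. (2022) use sensitivity to obtain bounds governed by a zooming dimension, which can be as large as $d_\Theta$. Anagnostides et al. (2026) prove computational and query lower bounds for performative stability, whereas we study optimality.

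The closest work is Chen et al. (2024), whose two-level design we keep. A similar design appears in Roth et al. (2016). The bound of Chen et al. is $\widetilde O((d_\Theta+d)N_{\mathsf{KL}}^{1/6}N^{5/6})$, where $N_{\mathsf{KL}}$ is the sample cost of a divergence estimator. Our exponent is below $5/6$ for $d\le4$, and for $d\le10$ with smooth risks, under a weaker condition on the map. Our constants, however, are exponential in the dimensions.

**Zeroth-Order Optimization and Hidden Convexity.** Convex bandits admit square-root regret through shrinking ellipsoids and progressively refined estimates (Agarwal et al., 2013). Our outer algorithm uses both ideas. Fatkhullin et al. (2024) analyze gradient methods under a reparameterization with a Lipschitz inverse. Barakat et al. (2026) obtain $O(N^{3/4})$ bandit regret for adversarial hidden-convex losses under a smooth, well-conditioned, Hessian-compatible reparameterization. Miao and Wang (2024) obtain square-root regret for pricing with strongly concave revenue and a non-degenerate Lipschitz Jacobian. None of these results allows a degenerate map.

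**Fixed-Point Computation.** Bisection by degree goes back to Stenger (1975) and Kearfott (1979). We combine it with adaptive refinement in the style of Kleinberg et al. (2008). Hiding a zero at the end of a tube is due to Hirsch et al. (1989). The query complexity of discrete Brouwer problems on an $n^d$ grid is $\Theta(n^{d-1})$ for deterministic (Chen and Deng, 2008) and randomized algorithms (Chen and Teng, 2007, using long random paths). Those bounds concern exact queries and do not require injective maps, so they do not imply ours. Our comparison of instances adapts the relational adversary of Aaronson (2006) to noise. Our planar paths are related to the multiscale walks of Sun and Yao (2009).

### 1.3 Key Notations

The model space is $\Theta=[0,1]^{d_\Theta}$, the parameter map is $\varphi:\Theta\to\mathbb R^d$, and $\Phi=\varphi(\Theta)$. A *fiber* is a set $\varphi^{-1}(\phi)$. The *$j$-skeleton* of $\Theta$ is the union of its $j$-dimensional faces. Unmarked norms are Euclidean. Constants may depend on $d$, $d_\Theta$ and the exponent $\kappa$ defined below, and tildes hide powers of $\log N$.

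### 1.4 Structure of the Paper

Section 2 states the model, and Section 3 explains the rate. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses limitations. The lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Problem Formulation

At each of $N\ge2$ steps, the learner chooses $\theta_\tau\in\Theta$, possibly at random. It then observes a fresh sample $z_\tau\sim\mathcal D(\theta_\tau)$ and its loss. It does not know $\varphi$, $\Phi$ or $\mathsf{PR}^\dagger$.

**Assumption 1 (Risk).** The set $\Phi$ is convex, has nonempty interior and lies in the unit ball. We have $\mathsf{PR}=\mathsf{PR}^\dagger\circ\varphi$ with $\mathsf{PR}^\dagger$ convex and $|\mathsf{PR}^*|\le1$. For a known $\kappa\ge1$, the function
$$u(\phi)=(\mathsf{PR}^\dagger(\phi)-\mathsf{PR}^*)^{1/\kappa}$$
is $1$-Lipschitz.

The case $\kappa=1$ is the convex Lipschitz setting of Chen et al. The case $\kappa=2$ covers, after scaling, every convex $f:\mathbb R^d\to\mathbb R$ with $H$-Lipschitz gradient and a global minimizer in $\Phi$, because $\|\nabla f\|^2\le2H(f-\min f)$.

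**Assumption 2 (Map).** The map $\varphi$ is $1$-Lipschitz, and its fibers are convex.

**Assumption 3 (Feedback).** A known statistic $\xi(z)$ has mean $\varphi(\theta)$ under $\mathcal D(\theta)$. Its coordinates and the loss each have variance at most $1$.

Other known bounds reduce to these by rescaling the parameter and the loss.

To *estimate* $\varphi(\theta)$ or $\mathsf{PR}(\theta)$ to accuracy $w$, we deploy $\theta$ for $\lceil Cw^{-2}\log N\rceil$ steps and take a median of means. For a suitable constant $C$, the error exceeds $w$ with probability at most $N^{-2}$. The *good event*, on which all estimates are accurate, thus has probability at least $1-1/N$.

### 2.2 Useful Fact: Degree Certifies That a Target Is Induced

Let $Q\subseteq\Theta$ be a $d$-dimensional cube, and let $x\notin\varphi(\partial Q)$. The *degree* $\deg(Q,x)$ is the integer represented by $\varphi|_{\partial Q}$ in the reduced homology group $\widetilde H_{d-1}(\mathbb R^d\setminus\{x\})\cong\mathbb Z$. For $d=1$ it records a sign change, and for $d=2$ it is the winding number.

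We use four standard properties (Hatcher, 2002). The degree is invariant under homotopies of the boundary map that avoid $x$. It is locally constant in $x$. It is additive under subdivision of $Q$. If it is nonzero, then $x\in\varphi(Q)$.

## 3 Optimizing PR via Degree: An Overview of Our Solution

**Example 1 (Saturating responses).** Assumption 2 holds, up to scaling, for $\varphi(\theta)=g(M\theta)$ with $M$ linear and $g$ Lipschitz and injective. When $d=1$, any Lipschitz monotone $g$ is allowed, including one with flat pieces.

**Example 2 (Convex divergence).** Under Assumption 2 of Chen et al., each fiber is the zero set of the nonnegative convex function $\mathsf{KL}(\phi\,\|\,\varphi(\cdot))$, and is therefore convex. Their conditions 2b, with a bounded constant, and 2c make $\varphi$ Lipschitz.

Some condition on the fibers is needed. Without one, every Lipschitz bandit fits the model with $d=1$, $\varphi=\mathsf{PR}$ and $\mathsf{PR}^\dagger(\phi)=\phi$.

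**Summary of our procedure.** Suppose we want to induce a target to accuracy $w$. We show that it suffices to search the $d$-dimensional faces of $\Theta$. Bisection by degree then examines about $w^{1-d}$ models, each for about $w^{-2}$ samples. We arrange that these $w^{-(d+1)}$ samples each have regret $O(w^\kappa)$. Setting $w^{-(d+1)}=N$ gives regret $N^{1-\kappa/(d+1)}$. Learning $\mathsf{PR}^\dagger$ adds $\sqrt N$.

## 4 Our Algorithm and its Performance Guarantee

The accuracy levels $r$, $\rho$ and $w$ below belong to $\{\sqrt d\,2^{-i}:i\ge0\}$.

### 4.1 The Outer Algorithm: Tracking Sublevel Sets

The outer algorithm calls $\mathsf{LearnModel}(x,\rho)$ for targets $x\in\mathbb R^d$. A call returns either a model or "none". Section 4.2 establishes two guarantees on the good event:

- **(L1)** Any returned model satisfies $\|\varphi(\theta)-x\|\le3\rho$.
- **(L2)** A model is returned whenever $\operatorname{dist}(x,\Phi)\le\rho$.

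Targets may lie outside $\Phi$, so for the analysis we define
$$U(x)=\min_{\phi\in\Phi}\big(u(\phi)^\kappa+\|x-\phi\|^\kappa\big)^{1/\kappa},\qquad \mathcal C(r)=\{x:U(x)\le r\}.$$
The function $U^\kappa$ is an infimal convolution of convex functions, hence convex. Since $u$ is $1$-Lipschitz, for all $x\in\mathbb R^d$ and $\phi\in\Phi$,
$$\operatorname{dist}(x,\Phi)\le U(x)\le u(\phi)+\|x-\phi\|,\qquad u(\phi)\le2U(x)+\|x-\phi\|.\tag{1}$$
Set $\Lambda=(3d\cdot68^\kappa)^d$ and $a=1/(\Lambda d^d)$.

> **Algorithm 1: $\mathsf{MinimizePR}$**
>
> Start with $r=\sqrt d$, $v=0$ and the ellipsoid $\mathcal E=B(0,2\sqrt d)$. Repeat the following phase until $N$ samples have been used.
>
> 1. In affine coordinates where $\mathcal E$ is the unit ball, take a cubic grid of spacing $a/(2\sqrt d)$. The *targets* are the grid points in $\mathcal E$.
> 2. Test each target $x$ in rounds $\rho=\sqrt d,\sqrt d/2,\dots,r$. In each round, call $\mathsf{LearnModel}(x,\rho)$. If it returns "none", reject $x$. If it returns $\theta$, estimate $\mathsf{PR}(\theta)$ to accuracy $\rho^\kappa$, and reject $x$ if the estimate exceeds $v+(18\rho)^\kappa$. Rejection ends the test. Accept $x$ if it survives all rounds.
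> 3. Let $v$ be the smallest last-round estimate among accepted targets. Let $\mathcal E$ be the minimum-volume ellipsoid containing them, dilated by $3$ about its center. Halve $r$.

Off the good event a step may be undefined. In that case the algorithm deploys any fixed model from then on.

**Lemma 1.** *On the good event, every phase starts with*
$$|v-\mathsf{PR}^*|\le(12r)^\kappa,\qquad\mathcal C(r)\subseteq\mathcal E,\qquad\operatorname{vol}\mathcal E\le\Lambda\operatorname{vol}\mathcal C(r).$$
*Every completed phase accepts a target. Every target that survives round $\rho$ has $U(x)\le34\rho$.*

### 4.2 Inner Algorithm: Inducing a Target by Bisection

The next lemma gives the search a starting point. It is the only place where convex fibers are used, and it is the reason $d_\Theta$ is absent from the exponent.

**Lemma 2.** *Let $\phi$ be an interior point of $\Phi$ whose fiber misses the $(d-1)$-skeleton of $\Theta$. Then some $d$-dimensional face $Q$ of $\Theta$ has $\deg(Q,\phi)\ne0$.*

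A *patch* is a $(d-1)$-dimensional dyadic cube. A cube or patch of side $s$ has *width* $w=\sqrt d\,s$. When $d=1$, a patch is a point with a nominal side, and its only child is the same point with half that side.

> **Algorithm 2: $\mathsf{LearnModel}(x,\rho)$**
>
> To *scan* a patch $R$ of width $w$, first *probe* it: estimate $\varphi$ at its center to accuracy $w/2$, and call the estimate $m_R$. Then:
>
> - If $\|m_R-x\|>2w$, mark $R$ as *cleared*.
> - Otherwise, if $w=\rho$, end the entire call and return the center of $R$.
> - Otherwise, scan the $2^{d-1}$ children of $R$.
>
> The main routine is:
>
> 1. Scan the facets of all $d$-dimensional faces of $\Theta$. Choose such a face $Q$ with $\deg(Q,x)\ne0$. If there is none, return "none".
> 2. While the width of $Q$ exceeds $\rho$, split $Q$ into $2^d$ children, scan their facets, and replace $Q$ by a child of nonzero degree.
> 3. Return the center of $Q$.

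**Lemma 3.** *On the good event, every required degree can be computed from the estimates, and (L1) and (L2) hold. A call makes $O(w^{1-d}\log(2\sqrt d/w))$ probes of each width $w\ge\rho$, and none of smaller width. A probe of width $w<\sqrt d$ deploys a model with $\|\varphi(\theta)-x\|\le6w$.*

### 4.3 Putting All Pieces Together

**Theorem 2 (Upper bound).** *Under Assumptions 1–3, Algorithm 1 has*
$$\mathcal R_N=O\Big(\big(\sqrt N+N^{1-\kappa/(d+1)}\big)\log^2N\Big).$$

*Proof.* The regret of a step is at most $2^\kappa$, so the complement of the good event contributes $O(1)$. Work on the good event. Say that a sample has *level* $w$ if it belongs to a probe of width $w$ or to a loss estimate in round $\rho=w$.

We claim that a model deployed at level $w$ has $u(\varphi(\theta))\le142w$. For $w=\sqrt d$ this follows from $u\le2$. Otherwise the current round satisfies $\rho\le w<\sqrt d$. The target has then survived round $2\rho$, so $U(x)\le68w$ by Lemma 1. Lemma 3 gives $\|\varphi(\theta)-x\|\le6w$, and (1) proves the claim.

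A completed phase uses $\Omega(r^{-2\kappa})$ samples, so there are $O(\log N)$ phases. Each has $O(1)$ targets and $O(\log N)$ rounds per target. A probe at level $w$ uses $O(w^{-2}\log N)$ samples, and a loss estimate uses $O(w^{-2\kappa}\log N)$. With $m=\max\{d+1,2\kappa\}$, Lemma 3 shows that level $w$ has $O(w^{-m}\log^4N)$ samples in total.

For any $w_0>0$, the levels up to $w_0$ cost $O(Nw_0^\kappa)$. The levels above it cost $O(w_0^{\kappa-m}\log^4N)$, by summing a geometric series. Take $w_0=(N^{-1}\log^4N)^{1/m}$ and use $4\kappa/m\le2$. ∎

## 5 Lower Bounds

We use *Gaussian instances*, in which
$$z\sim\mathcal N\big((\varphi(\theta),\mathsf{PR}^\dagger(\varphi(\theta))),\,I_{d+1}\big).$$
The statistic $\xi$ consists of the first $d$ coordinates, and the loss is the last coordinate.

It suffices to construct $O(1)$-Lipschitz homeomorphisms of $\Omega=[-2,2]^d$. Rescaling the domain and range gives the normalization of Section 2 and changes only constants. For $d_\Theta>d$, ignoring the extra coordinates gives convex fibers.

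### 5.1 Encoding a Path in a Distribution Map

Divide a unit cube $W\subset\Omega$ into $n^d$ equal *cells*. A *path* is a sequence of distinct cells in which consecutive cells share a facet. It enters $W$ from below at a fixed corner cell. Its last cell is its *terminal*. The *type* of a cell records whether the path uses it and, if so, the entry direction and either the exit direction or the fact that it is the terminal.

For $(y,s)\in\mathbb R^{d-1}\times\mathbb R$, write $\|(y,s)\|_*=\|y\|_\infty+|s|$. This norm is at most twice the Euclidean norm.

**Lemma 4.** *There is a constant $c_0>0$ with the following property. Let $n\ge2$, $\varepsilon=c_0/n$ and $\phi^*=(0,\dots,0,-\varepsilon/2)$. For a suitable $W$, every path $P$ has a map $\varphi_P:\Omega\to\Omega$ such that:*

1. *$\varphi_P$ is a uniform limit of homeomorphisms of $\Omega$ whose Lipschitz constants are bounded in terms of $d$ alone.*
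2. *Outside $W$, the map does not depend on $P$. On each cell it depends on $P$ only through the type of that cell. On $W$ it has norm $O(\varepsilon)$.*
3. *Outside the terminal, $\|\varphi_P-\phi^*\|_*\ge\varepsilon/2$, with equality at points of $W$.*

Reading a cell therefore takes about $n^2$ samples. The next lemma gives pairs of paths that are hard to tell apart without reading about $n^{d-1}$ cells.

**Lemma 5.** *For every large $n_0$, there are an $n$ with $n_0\le n=O(n_0)$ and jointly distributed paths $P,P'$ and sets of cells $S,S'$ such that:*

1. *With probability at least $9/10$, the terminals differ and all cells outside $S\cup S'$ have the same type in both paths.*
2. *For some $p=O(n^{1-d}\log^dn)$ and every cell $c$, we have $\Pr(c\in S\mid P)\le p$ and $\Pr(c\in S'\mid P')\le p$.*

### 5.2 The Matching Bound

**Theorem 3 (Lower bound).** *For all $d_\Theta\ge d\ge1$, all $\kappa\ge1$ and every learner, some Gaussian instance satisfying Assumptions 1–3 has*
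$$\mathcal R_N=\Omega\Big(\sqrt N+N^{1-\kappa/(d+1)}\log^{-\kappa}N\Big).$$
*If $d_\Theta=d$, its map is a homeomorphism onto a known cube. The second term is a lower bound even when $\mathsf{PR}^\dagger$ is known.*

*Proof.* **The second term.** Take $\mathsf{PR}^\dagger(\phi)=\|\phi-\phi^*\|^\kappa$. For fixed $N$, uniform convergence of maps gives convergence of the Gaussian transcripts in total variation, and hence convergence of regret. By Lemma 4(1), it suffices to prove the bound for one of the maps $\varphi_P$.

Call a run *bad* if at most half of its deployments lie in the true terminal. By Lemma 4(3), the risks of the models deployed in a bad run sum to at least $(N/2)(\varepsilon/4)^\kappa$.

Fix an outcome $(P,P',S,S')$ with the properties in Lemma 5(1). Let $\mathbb P$ and $\mathbb P'$ be the laws of the two runs, and let $V$ and $V'$ count deployments in $S$ and $S'$. Put $m=\lfloor c_1\varepsilon^{-2}\rfloor$. Stop the run as soon as a deployment makes $V$ or $V'$ exceed $m$, before its sample is revealed.

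By Lemma 4(2), an observation in $S\cup S'$ contributes $O(\varepsilon^2)$ to the KL divergence, and all other observations contribute zero. The stopped transcript contains at most $2m$ observations of the first kind. For a small constant $c_1$, Pinsker's inequality bounds the total variation between the two stopped laws by $1/20$.

Let $\mathcal B$ be the event that either the run stops with $V>m$, or it never stops and at most half of its deployments lie in the terminal of $P$. This event is determined by the stopped transcript. Outside $\mathcal B$, either $V'>m$ or the run is bad for $P'$, because the terminals differ. Therefore
$$\mathbb P(\text{bad})+\mathbb P(V>m)+\mathbb P'(\text{bad})+\mathbb P'(V'>m)\ \ge\ \mathbb P(\mathcal B)+\mathbb P'(\mathcal B^c)\ \ge\ \tfrac{19}{20}.$$

Now average over $(P,P',S,S')$. Given $P$, the unstopped run on $\varphi_P$ is independent of $S$. By Lemma 5(2), $V$ has mean at most $Np$ in that run. The same holds for $V'$ in the run on $\varphi_{P'}$. Markov's inequality gives
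$$\mathbb E\big[\mathbb P(\text{bad})+\mathbb P'(\text{bad})\big]\ge\frac9{10}\cdot\frac{19}{20}-\frac{2Np}m.$$
Since $m/p=\Omega(n^{d+1}/\log^dn)$, the right side is at least $1/2$ for some $n=O((N\log^dN)^{1/(d+1)})$. Some path then produces a bad run with probability at least $1/4$. Its regret is $\Omega(Nn^{-\kappa})$, as required.

**The first term.** Use the identity map and the two risks $cN^{-1/2}\|\phi\pm e_1\|^\kappa$. For a small constant $c$, the two transcripts have total variation at most $1/2$. At every model, the two excess risks sum to at least $cN^{-1/2}$. The two regrets thus sum to at least $c\sqrt N/2$. ∎

For $\kappa=2$, the second term also holds in the plain location model $z\sim\mathcal N(\varphi(\theta),I_d)$ with the known squared loss $\|z-\phi^*\|^2$. That model has the same excess risk and gives the learner less information.

### 5.3 When Only Losses Are Observed

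**Theorem 4.** *If the learner observes only its losses, some instance satisfying Assumptions 1–3 has $\mathcal R_N=\Omega(N^{1-\kappa/(d+2\kappa)})$. For $\kappa=1$ this is $\Omega(N^{(d+1)/(d+2)})$.*

*Proof.* Take $\mathsf{PR}^\dagger(\phi)=(\|\phi-\phi^*\|_*/2)^\kappa$, and again work with the maps $\varphi_P$. Consider a reference environment whose mean loss is $(\varepsilon/4)^\kappa$ on $W$ and agrees with these instances outside $W$. By Lemma 4, the instance of $P$ differs from it only on the terminal, and there by $O(\varepsilon^\kappa)$.

In the reference environment, some cell receives at most $N/n^d$ deployments in expectation. Choose a path ending there. The KL divergence from the reference transcript to its transcript is $O(Nn^{-d-2\kappa})$. For $n=\lceil CN^{1/(d+2\kappa)}\rceil$ with $C$ large, Markov's and Pinsker's inequalities show that the run is bad with probability at least $1/2$. Its regret is $\Omega(Nn^{-\kappa})$. ∎

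## 6 Practical Considerations and Future Work

The algorithm suits low-dimensional problems, since its constants are exponential in the dimensions. For injective maps, the cube can be replaced by any convex body through a bi-Lipschitz change of variables. For many-to-one maps, we use the faces of the cube and the identity $\mathsf{PR}=\mathsf{PR}^\dagger\circ\varphi$. We do not treat risks that vary within a fiber.

A logarithmic gap remains between Theorems 2 and 3. It would also be useful to find the exponent for maps that have bounded higher derivatives but a degenerate Jacobian.

## A Appendix Arrangement

Appendix B proves Lemma 1, and Appendix C proves Lemmas 2 and 3. Appendices D and E prove Lemmas 4 and 5.

## B Omitted Proof for Section 4.1

*Proof of Lemma 1.* Let $\phi^*$ minimize $\mathsf{PR}^\dagger$. Initially $B(\phi^*,r)\subseteq\mathcal C(r)\subseteq B(0,1+r)\subseteq\mathcal E$, so the three invariants hold. Assume they hold at the start of a phase. We repeatedly use $s^\kappa+t^\kappa\le(s+t)^\kappa$.

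**Targets in $\mathcal C(r)$ are accepted.** Let $U(x)\le r\le\rho$. By (L1), (L2) and (1), round $\rho$ returns a model with $u(\varphi(\theta))\le5\rho$. Its loss estimate is at most
$$\mathsf{PR}^*+(6\rho)^\kappa\le v+(18\rho)^\kappa.\tag{2}$$

**Surviving targets are nearly optimal.** If $x$ survives round $\rho$, then
$$u(\varphi(\theta))^\kappa\le(12r)^\kappa+(18\rho)^\kappa+\rho^\kappa\le(31\rho)^\kappa.$$
By (L1) and (1), $U(x)\le34\rho$. In particular, the convex hull $H$ of the accepted targets lies in $\mathcal C(34r)$.

**The new ellipsoid contains $\mathcal C(r)$.** By John's theorem, a convex body has inscribed and circumscribed ellipsoids whose volumes are within a factor $d^d$ of its own. Use coordinates in which $\mathcal E$ is the unit ball. The inscribed ellipsoid of $\mathcal C(r)$ has semi-axes at most $1$, with product at least $a$. So $\mathcal C(r)$ contains a ball $B(x_0,a)$.

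For $x\in\mathcal C(r)$, convexity gives $B((x+x_0)/2,a/2)\subseteq\mathcal C(r)$. This ball contains all corners of the grid cell of $(x+x_0)/2$. Those corners are accepted, so $(x+x_0)/2\in H$. Taking $x=x_0$ also gives $x_0\in H$. Hence $\mathcal C(r)\subseteq2H-H$, which lies in the new ellipsoid $\mathcal E'$. In particular, $\mathcal C(r/2)\subseteq\mathcal E'$.

**Volume and baseline.** Since $U^\kappa$ is convex and vanishes at $\phi^*$,
$$\mathcal C(34r)\subseteq\phi^*+68^\kappa(\mathcal C(r/2)-\phi^*).$$
Thus $\operatorname{vol}\mathcal E'\le(3d)^d\operatorname{vol}H\le\Lambda\operatorname{vol}\mathcal C(r/2)$. Finally, some accepted target lies in $\mathcal C(r)$. By (2), the new $v$ lies between $\mathsf{PR}^*-r^\kappa$ and $\mathsf{PR}^*+(6r)^\kappa$. This is the first invariant for $r/2$. ∎

## C Omitted Proofs for Section 4.2

*Proof of Lemma 2.* We first construct an approximate inverse, following Cellina (1969). Fix $0<\delta<\operatorname{dist}(\phi,\partial\Phi)$. There is a $\delta'>0$ such that, for every $\psi\in\Phi$,
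$$\varphi\big(\operatorname{conv}\varphi^{-1}(B(\psi,\delta'))\big)\subseteq B(\psi,\delta).$$
Otherwise, Carathéodory's theorem and compactness would give $d_\Theta+1$ points in one fiber with a convex combination outside that fiber.

Cover $\Phi$ by finitely many open balls $B(\varphi(\theta_i),\delta')$, with a subordinate partition of unity $\chi_i$. The continuous map $s(\psi)=\sum_i\chi_i(\psi)\theta_i$ satisfies $\|\varphi(s(\psi))-\psi\|\le\delta$. So $\varphi\circ s$, restricted to $\partial\Phi$, is linearly homotopic to the inclusion within $\mathbb R^d\setminus\{\phi\}$.

The fiber of $\phi$ is compact and convex, and it misses both $s(\partial\Phi)$ and the $(d-1)$-skeleton. Choose an open convex neighborhood $O$ of the fiber that also misses both. The homotopy above shows that
$$\varphi_*:\widetilde H_{d-1}(\Theta\setminus O)\to\widetilde H_{d-1}(\mathbb R^d\setminus\{\phi\})$$
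is onto.

Let $Y$ be the union of the faces of $\Theta$ that miss $O$. We claim that $\Theta\setminus O$ deformation retracts onto $Y$. Process the faces that meet $O$ in order of decreasing dimension. In each, choose a point of $O$ in the relative interior, and push the points outside $O$ radially away from it to the boundary of the face. By convexity they stay outside $O$. The motion fixes the boundary of the face, and the interiors of all larger faces containing it have already been removed. So it extends continuously by the identity, which proves the claim.

The complex $Y$ contains the whole $(d-1)$-skeleton. Every class in $\widetilde H_{d-1}(Y)$ is represented by a cycle in that skeleton. Since $\Theta$ is contractible, this cycle is an integer combination of boundaries of $d$-dimensional faces. As $\varphi_*$ is onto, one of these boundaries has nonzero degree. ∎

*Proof of Lemma 3.* A probed patch $R$ of width $w$ satisfies $\varphi(R)\subseteq B_R:=B(m_R,w)$. If $R$ is cleared, then $B_R$ is at distance greater than $w\ge\rho$ from $x$. If not, then $\|\varphi-x\|\le3w$ on $R$.

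**Computing degrees.** Suppose the facets of $Q$ have been scanned without ending the call. Then cleared patches cover $\partial Q$. Triangulate $\partial Q$ so that every simplex lies in a cleared patch. Assign to each vertex a point lying in $B_R$ for all cleared patches $R$ that contain the vertex. Such a point exists, because the true value of $\varphi$ is one.

Let $f$ be the linear interpolation of these values. On each simplex, $f$ and $\varphi$ take values in a common ball that misses $x$. They are therefore linearly homotopic away from $x$, and $\deg(Q,x)$ is the degree of the known piecewise linear map $f$. By additivity, Step 2 always finds a child of nonzero degree.

**(L1).** The returned model is the center of an uncleared patch of width $\rho$, or of a cube of width $\rho$ that contains a preimage of $x$. Both cases give $\|\varphi(\theta)-x\|\le3\rho$.

**(L2).** Suppose the call returns "none". The image of the $(d-1)$-skeleton is compact and at distance greater than $\rho$ from $x$, so it misses $B(x,\rho')$ for some $\rho'>\rho$. Every $d$-dimensional face has degree zero at $x$, and hence throughout this ball. By Lemma 2, the ball contains no interior point of $\Phi$. Thus $\operatorname{dist}(x,\Phi)>\rho$.

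**Probes.** The call scans the facets of $O(1)$ cubes of each width $w'$. Each such cube leads to $O((w'/w)^{d-1})$ probes of width $w\le w'$. Summing over $w'$ gives the stated count. A probed patch of width $w<\sqrt d$ lies either in an uncleared patch of width $2w$, or in a cube of width $2w$ containing a preimage of $x$. In both cases $\|\varphi-x\|\le6w$ on it. ∎

## D Omitted Proof of Lemma 4

Write points as $(y,t)\in\mathbb R^{d-1}\times\mathbb R$. Let $h=1/n$ and $W=[-h/2,1-h/2]^{d-1}\times[0,1]$. Paths enter $W$ at the origin, in direction $e_d$. The constant $c_0<1/8$ is fixed in Step 2.

We use the following gluing fact. If a convex set is covered by finitely many closed sets, and a map is $L$-Lipschitz on each of them, then it is $L$-Lipschitz on the whole set.

**Step 1: A map that collapses $W$ except for a short stub.** Let $[y]_m$ denote coordinatewise clipping to $[-m,m]$. Define
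$$\omega(y)=(\varepsilon-\|y\|_\infty)_+,\qquad m(s)=\min\{(-s)_+,1\},$$
$$B(y,t)=\big(y,\ \min\{t,\,0,\,(t-\varepsilon)_+-\omega(y)\}+2(t-1)_+\big),$$
$$A(y,s)=\big([y]_{m(s)}+(2-m(s))(y-[y]_1),\ s\big).$$
For fixed $y$, the last coordinate of $B$ is nondecreasing in $t$ and fixes $\pm2$. For fixed $s$, the map $A$ acts on each $y_i$ by a nondecreasing function that fixes $\pm2$. Hence, for $0<\eta<1$,
$$\Psi_\eta=((1-\eta)A+\eta\,\mathrm{id})\circ((1-\eta)B+\eta\,\mathrm{id})$$
is a homeomorphism of $\Omega$. These maps are $O(1)$-Lipschitz and converge uniformly to $\Psi=A\circ B$ as $\eta\to0$.

Let $\Sigma=[-\varepsilon,\varepsilon]^{d-1}\times[0,2\varepsilon]$ be the *stub*. Direct substitution gives
$$\Psi_\eta=\eta\,\mathrm{id}\quad\text{on }W\setminus\Sigma,\tag{3}$$
$$\Psi(y,t)=([y]_{\omega(y)},-\omega(y))\quad\text{on }\Sigma\cap\{t\le\varepsilon\}.\tag{4}$$
Also $\|\Psi\|=O(\varepsilon)$ on $\Sigma$.

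**Step 2: A tube around the path.** For each possible direction of travel $v$, fix a rotation $R_v$ with $R_ve_d=v$, taking $R_{e_d}=I$.

For each pair of entry and exit directions $(v,v')$, fix a smooth embedded arc $\alpha:[0,1]\to[0,1]^d$ between the centers of the corresponding facets. Choose it to be interior except at its endpoints, with velocity $v$ on the first quarter and $v'$ on the last. Fix a smooth orthonormal normal frame $F(t)$ along it that equals the first $d-1$ columns of $R_v$ and $R_{v'}$ on those quarters. Such a frame exists because both end frames are positively oriented and $SO(d-1)$ is connected. For a terminal cell, use only the first quarter.

There are finitely many such arcs. So for a small $c_0$, each map $(y,t)\mapsto\alpha(t)+F(t)y$, with $\|y\|_\infty\le2c_0$, is a bi-Lipschitz embedding into the cell. It meets the boundary of the cell only at the entry and exit.

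Let $P$ have $M$ cells, and put $L=(M-1)h$ and $T=L+h/4$. Scaling the pieces by $h$ and joining them gives an embedding
$$E:Z=[-2\varepsilon,2\varepsilon]^{d-1}\times[0,T]\to W.$$
It is the identity for $t\le h/4$, and it is $O(1)$-bi-Lipschitz on each piece.

**Step 3: Contracting the tube to the stub.** Let $g$ be the increasing piecewise linear bijection of $[0,T]$ with
$$g(0)=0,\qquad g(L+\varepsilon)=\varepsilon,\qquad g(L+2\varepsilon)=2\varepsilon,\qquad g(T)=T.$$
Let $\chi(y)=\min\{1,2-\|y\|_\infty/\varepsilon\}$ and
$$\Gamma(y,t)=\big(y,\ (1-\chi(y))t+\chi(y)g(t)\big).$$
This is a Lipschitz homeomorphism of $Z$ that fixes $\partial Z$. So $G=E\Gamma E^{-1}$, extended by the identity, is a Lipschitz homeomorphism of $\Omega$ that preserves $W$. Its Lipschitz constant may be large. Define
$$\varphi_P=\Psi\circ G.$$

**Proof of (1).** The homeomorphisms $\Psi_\eta\circ G$ converge uniformly to $\varphi_P$. The set
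$$\Sigma'=E\big([-\varepsilon,\varepsilon]^{d-1}\times[0,L+2\varepsilon]\big)$$
is mapped by $G$ onto $\Sigma$, through $G(E(y,t))=(y,g(t))$. Since $g$ has slope at most $1$ on $[0,L+2\varepsilon]$, the map $\Psi_\eta\circ G$ is $O(1)$-Lipschitz on each piece of $\Sigma'$.

On $W\setminus\Sigma'$ it equals $\eta G$ by (3), which is $1$-Lipschitz for small $\eta$. Outside $W$ it equals $\Psi_\eta$. These bounds extend to closures, and gluing proves (1).

**Proof of (2).** Outside $W$ we have $\varphi_P=\Psi$, and on $W\setminus\Sigma'$ we have $\varphi_P=0$. On $\Sigma'$ before the terminal, $\varphi_P(E(y,t))$ is given by (4), which does not involve $t$. On $\Sigma'$ in the terminal, $\varphi_P(E(y,L+t))=\Psi(y,t)$. So the map on each cell is determined by its type and has norm $O(\varepsilon)$.

**Proof of (3).** The origin is at $\|\cdot\|_*$-distance $\varepsilon/2$ from $\phi^*$. So is each value in (4), because there $\|y\|_\infty+\omega(y)=\varepsilon$, and hence
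$$\min\{\|y\|_\infty,\omega(y)\}+|\varepsilon/2-\omega(y)|=\varepsilon/2.$$

Now take $(y,t)\notin W$, and let $s$ be the last coordinate of $\Psi(y,t)$. If $s\notin(-\varepsilon,0)$, the bound is immediate. Otherwise $t<0$, so $s\le-\omega(y)$ and $\|y\|_\infty\ge\varepsilon-|s|$. The distance to $\phi^*$ is then at least
$$\min\{\varepsilon-|s|,|s|\}+\big|\varepsilon/2-|s|\big|=\varepsilon/2.\qquad∎$$

## E Omitted Proof of Lemma 5

For $d=1$, take paths of lengths one and two, let $S$ and $S'$ contain all cells, and set $p=1$.

### E.1 Dimension Two: Resampling a Suffix

Let $n=2^L$ and $y_0=0$. For $i=1,\dots,n$, obtain $y_i\in\{0,\dots,n-1\}$ by replacing the lowest $J_i$ binary digits of $y_{i-1}$ with fresh uniform digits. The $J_i\in\{0,\dots,L\}$ are independent, with $\Pr(J_i\ge j)=2^{-j}$ for $j\le L$. In row $i$, the path $P$ moves from column $y_{i-1}$ to column $y_i$. It then moves up, or terminates if $i=n$.

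Choose $I$ uniformly from $\{1,\dots,n\}$. Let $P'$ share $y_0,\dots,y_{I-1}$ with $P$ and continue independently. Let $S$ be the cells of $P'$ in rows $i\ge I$, and let $S'$ be the cells of $P$ in those rows. The types agree outside $S\cup S'$.

Fix the cell $c$ in row $i$ and column $y$, and condition on $P$ and on a value $I\le i$. Let $J^*$ be the maximum of the $k=i-I$ variables $J'_I,\dots,J'_{i-1}$, with $J^*=0$ if $k=0$. Given these variables, $y'_{i-1}$ is uniform on a dyadic block of length $2^{J^*}$.

The cell $c$ lies in $S$ only if $y$ and $y'_{i-1}$ share a dyadic block of length $2^{J'_i}$. Therefore
$$\Pr(c\in S\mid P,I)\le\mathbb E[2^{J'_i}]\;\mathbb E[2^{-J^*}].$$
The first factor is at most $L+1$. For $1/n\le t\le1$ we have $\Pr(2^{-J^*}>t)\le e^{-kt/2}$, so the second factor is $O(1/(k+1))$.

Averaging over $I$ gives $\Pr(c\in S\mid P)\le p=O(n^{-1}\log^2n)$. The bound for $S'$ follows by symmetry. If the terminals coincide, then the terminal of $P$ lies in $S$. This has probability at most $p\le1/10$ for large $n$.

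### E.2 Dimension at Least Three: Exchanging Two Blocks

**A coarse walk.** Use a coarse grid $\{1,\dots,q\}^d$, whose cubes we call *rooms*. Let $M=3q^{d-1}$. Let $x_0$ be the corner room, and let $x_1,\dots,x_M$ be independent uniform rooms. The *route* from $x_i$ to $x_{i+1}$ changes the coordinates one at a time, in order. It consists of at most $d$ *segments* of positive length, each on an axis-parallel line of rooms.

Let $K=\lceil C\log q\rceil$. Call the sequence *regular* if consecutive rooms are distinct and every line carries at most $K-2$ segments.

For $i\ge1$, a route has a segment on a given line with probability at most $q^{1-d}$. Routes with even indices are independent, as are those with odd indices. A Chernoff bound and a union bound over the $dq^{d-1}$ lines show that all loads are at most $K-2$ with probability $1-o(1)$, for a large constant $C$. Consecutive rooms coincide with total probability at most $3/q$. So the sequence is regular with probability $1-o(1)$.

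**A self-avoiding path.** On each line in direction $j$, give the segments distinct labels from $\{(j-1)K+1,\dots,jK\}$. Divide each room into cells with local coordinates in $\{0,\dots,dK\}^d$, so that $n=q(dK+1)$. A segment with direction $j$ and label $\lambda$ follows the cells whose local coordinates, other than the $j$th, all equal $\lambda$.

For a set $\mathcal L$ of labels, let $\mathcal T(\mathcal L)$ be the cells of a room that have at least $d-1$ local coordinates in $\mathcal L$. This set is connected. Disjoint label sets give disjoint sets of cells, because $2(d-1)>d$.

Suppose a segment labeled $\lambda$ ends in a room, and the next segment is labeled $\lambda'$. Join the entry cell to the exit cell by a simple path in $\mathcal T(\{\lambda,\lambda'\})$. Choose this path by a fixed rule that depends only on the two labels and the two directions of travel. At the start, use the corner cell as the entry and $0$ as the incoming label. Terminate upon the final entry into room $x_M$.

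Different visits to a room involve different segments, and so have disjoint label sets. The result is therefore a path of distinct cells. The types within a room are determined by the labels and directions of its visits.

**The pair.** Choose independent uniform indices $I\in\{1,\dots,M/3\}$ and $J\in\{M/3+1,\dots,2M/3\}$. Set
$$x'=(x_0,\dots,x_I,\ x_{J+1},\dots,x_M,\ x_{I+1},\dots,x_J).$$
The sequences $x$ and $x'$ have the same law, and each is independent of $(I,J)$. Passing from $x$ to $x'$ removes the routes $x_I\to x_{I+1}$ and $x_J\to x_{J+1}$. It adds the routes $x_I\to x_{J+1}$ and $x_M\to x_{I+1}$.

If either sequence is regular, the union of their routes has at most $K$ segments on each line. Label this union by a uniformly random injection on each line. The restriction to either sequence is again uniform. Thus each regular sequence, together with its labels, is still independent of $(I,J)$.

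If $x$ is regular, let $P$ be its path, and let $S$ contain all cells in rooms on the two removed routes, including their endpoints. Otherwise let $P$ be a fixed path and $S=\emptyset$. Define $P'$ and $S'$ in the same way from $x'$ and the two added routes.

**Proof of (1).** With probability $1-o(1)$, both sequences are regular and their final rooms $x_M$ and $x_J$ differ. A room on none of the four changed routes has the same visits in both walks, so its cells have the same types.

**Proof of (2).** In a regular sequence, a room lies on at most $dK$ routes. The removed routes start at positions $I$ and $J$ of $x$. The added routes start at positions $I$ and $I+M-J$ of $x'$. Each of these positions is independent of the corresponding labeled sequence, and takes any given value with probability at most $3/M$. Both conditional probabilities are therefore at most
$$\frac{6dK}{M}=O(n^{1-d}\log^dn).$$

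In each construction, consecutive admissible values of $n$ have bounded ratio. This completes the proof. ∎
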